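\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{DEF}{Definition}
\newtheorem{example}{Example}

\newcommand{\CCC}{\mathcal{C}}
\newcommand{\DBEC}{\textbf{\upshape no-DBEC}}
\newcommand{\BEC}{\textbf{\upshape no-BEC}}
\newcommand{\EC}{\textbf{\upshape no-EC}}

\begin{document}
\title{Even Cycles in Answer-Set Programs:\\ Short Proofs for Backdoor Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backdoor of an answer-set program is a set of atoms whose assignment or deletion moves the program into a tractable class. Fichte (2012) proved that detecting backdoors of any fixed size is co-NP-hard if the class excludes directed bad even cycles, and takes polynomial time if it excludes undirected even cycles or undirected bad even cycles. We give short proofs of both results that use no theorem on disjoint paths or parity paths. Hardness follows from one direct reduction from satisfiability, built on a pared-down form of the known switch of Fortune, Hopcroft, and Wyllie. Tractability follows from a criterion that only counts edges and components in each block of the dependency graph.
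\end{abstract}

\section{Introduction}
In answer-set programming (ASP) a search problem is written as a disjunctive logic program, and the solutions are read off from the answer sets. Reasoning about such programs is hard in general, but easy for several classes defined by forbidding cyclic dependencies between atoms.

Backdoors, which go back to Williams, Gomes, and Selman~\cite{WGS} and were brought to ASP by Fichte and Szeider~\cite{FS}, measure how far a program is from such a class. Fichte~\cite{Fichte} studied classes that forbid only cycles with an even number of negations. His two main theorems concern the cost of finding backdoors into these classes. Both proofs delegate the essential step to the literature. The hardness proof starts from the NP-completeness of finding a simple directed path through a prescribed vertex~\cite{LP}, which rests on the theorem of Fortune, Hopcroft, and Wyllie on two disjoint paths~\cite{FHW}. The tractability proof invokes algorithms for even cycles~\cite{YZ} and odd paths~\cite{AP}.

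\subsection*{Contribution}
We prove both theorems without these results. The following holds for every constant $k\geq 0$, for strong backdoors as well as deletion backdoors.
\begin{enumerate}
\item If the target class consists of the normal programs without directed bad even cycles, it is co-NP-hard to decide whether there is a backdoor of size at most $k$ (Theorem~\ref{the:hard}; Theorem~1 of~\cite{Fichte}).
\item If it consists of the normal programs without undirected even cycles, or of those without undirected bad even cycles, such a backdoor can be found or ruled out in time $O(n^k\|P\|)$ for a program $P$ of length $\|P\|$ with $n$ atoms (Theorem~\ref{the:easy}; Theorem~3 of~\cite{Fichte}, with an explicit bound).
\end{enumerate}
The only outside facts we use are the NP-completeness of CNF satisfiability~\cite{Cook} and the textbook decomposition of a graph into blocks.

The two simplifications differ in kind. For~(2) we replace the search for paths and cycles of a given parity by a count. For~(1) we replace a chain of reductions by one construction, whose analysis comes down to a table with three rows. Its ingredients are known: the switch of~\cite{FHW} and the forbidden pairs of Gabow, Maheshwari, and Osterweil~\cite{GMO}, which Klimm and Matuschke~\cite{KM} have already combined for another problem. Section~\ref{sec:rel} gives the comparison.

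\section{Formal Background}
A \emph{program} $P$ is a finite set of \emph{rules}
\[
x_1\vee\dots\vee x_h \;\leftarrow\; y_1,\dots,y_b,\neg z_1,\dots,\neg z_d
\]
over propositional atoms. For such a rule $r$, the $x_i$ form the \emph{head} $H(r)$, the $y_i$ the \emph{positive body} $B^+(r)$, and the $z_i$ the \emph{negative body} $B^-(r)$. Following~\cite{Fichte}, we call $P$ \emph{normal} if every head has exactly one atom. Our proofs remain valid if empty heads are also admitted, as they are in~\cite{FS}. The semantics of programs will not be needed.

\subsection{Strong and Deletion Backdoors}
Let $X$ be a set of atoms. Erasing every occurrence of $x$ and $\neg x$ with $x\in X$ from the rules of $P$ gives the program $P-X$. For an assignment $\tau\colon X\to\{0,1\}$, the \emph{reduct} $P_\tau$ is formed in two steps. First discard each rule $r$ such that $H(r)\subseteq X$, or $\tau$ maps an atom of $H(r)\cup B^-(r)$ to~$1$, or $\tau$ maps an atom of $B^+(r)$ to~$0$. Then erase $X$ from the rules that are left.

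\begin{DEF}
Let $\CCC$ be a class of programs. We call $X$ a \emph{deletion $\CCC$-backdoor} of $P$ when $P-X$ lies in $\CCC$, and a \emph{strong $\CCC$-backdoor} when all $2^{|X|}$ reducts $P_\tau$ do. The problems $k$-\textsc{Deletion} and $k$-\textsc{Strong $\CCC$-Backdoor Detection} ask whether a given program has a backdoor of the respective kind with at most $k$ atoms, and for such a backdoor if there is one.
\end{DEF}

\subsection{Target Classes}
The vertices of the \emph{directed dependency graph} $D_P$ are the atoms of $P$. There is an edge $(x,y)$ whenever some rule has $x$ in its head and $y$ in its body. The edge is \emph{negative} if some such rule has $y$ in its negative body, and \emph{positive} otherwise. To get the \emph{undirected dependency graph} $U_P$, subdivide each negative edge by a new \emph{negative vertex} and forget all directions.

Paths and cycles never repeat a vertex. A cycle of $D_P$ is \emph{even} if its number of negative edges is even, and \emph{bad} if this number is not zero. For cycles of $U_P$ we count negative vertices instead. We consider three classes of normal programs:
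\begin{itemize}
\item \DBEC: the graph $D_P$ has no directed bad even cycle;
\item \BEC: the graph $U_P$ has no bad even cycle;
\item \EC: the graph $U_P$ has no even cycle.
\end{itemize}

\section{Parity Cycles}

\subsection{Backdoor Detection for Directed Target Classes}
Let $F=C_1\wedge\dots\wedge C_m$ be a CNF formula with $m\geq1$ nonempty clauses. A \emph{clash} is a pair of occurrences of complementary literals. Thus $F$ is satisfiable if and only if one can select an occurrence from each clause without selecting both members of a clash. List the clashes as $\{o_i^0,o_i^1\}$ for $1\leq i\leq t$.

We build a directed graph $D$. It has a vertex for each literal occurrence, vertices $c_0,\dots,c_m$, vertices $p_i,q_i$ for $0\leq i\leq t$, and vertices $a_i^\sigma,u_i^\sigma,v_i^\sigma$ for $1\leq i\leq t$ and $\sigma\in\{0,1\}$. All of them are distinct, except that $p_t=c_0$. There are three kinds of edges.
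\begin{enumerate}
\item Each occurrence $o$ in a clause $C_j$ has a \emph{route}, which is a directed path from $c_{j-1}$ to $c_j$. Its inner vertices are $o$, followed by the two vertices $u_i^\sigma,v_i^\sigma$ for each $(i,\sigma)$ with $o=o_i^\sigma$, in order of increasing $i$.
\item For $1\leq i\leq t$ and $\sigma\in\{0,1\}$ we add the two paths
\[
p_{i-1}\to a_i^\sigma\to u_i^\sigma\to p_i
\qquad\text{and}\qquad
q_i\to v_i^\sigma\to a_i^{1-\sigma}\to q_{i-1}.
\]
\item We add $(q_0,p_0)$ and $(c_m,q_t)$. These are the only negative edges.
\end{enumerate}
The program $P_F$ has the rule $x\leftarrow y$ for each positive edge $(x,y)$ and the rule $x\leftarrow\neg y$ for each negative one. It is normal, it can be computed in polynomial time, and its directed dependency graph is $D$.

Every choice of bits $\sigma_1,\dots,\sigma_t$ defines nested paths (see Figure~\ref{fig:clash})
\[
W_0=(q_0,p_0),\qquad
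W_i=\bigl(q_i,\,v_i^{\sigma_i},\,a_i^{1-\sigma_i},\;W_{i-1},\;a_i^{\sigma_i},\,u_i^{\sigma_i},\,p_i\bigr).
\]
The path $W_t$ leads from $q_t$ to $c_0$ and obstructs one route of each clash, namely that of $o_i^{\sigma_i}$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[-latex,yscale=0.85]
\node (p) at (0,1) {$p_{i-1}$};
\node (q) at (0,-1) {$q_{i-1}$};
\node (a0) at (2,1) {$a_i^0$};
\node (a1) at (2,-1) {$a_i^1$};
\node (u0) at (4.7,2.1) {$u_i^0$};
\node (v0) at (4.7,0.6) {$v_i^0$};
\node (u1) at (4.7,-0.6) {$u_i^1$};
\node (v1) at (4.7,-2.1) {$v_i^1$};
\node (pp) at (7.4,1) {$p_i$};
\node (qq) at (7.4,-1) {$q_i$};
\foreach \x/\y in {p/a0,a0/u0,u0/pp,qq/v0,v0/a1,a1/q}
  \draw[very thick] (\x) -- (\y);
\foreach \x/\y in {p/a1,a1/u1,u1/pp,qq/v1,v1/a0,a0/q}
  \draw (\x) -- (\y);
\draw[dashed] (u0) -- (v0);
\draw[dashed] (u1) -- (v1);
\end{tikzpicture}
\caption{The edges for clash $i$. The dashed edges lie on the routes of $o_i^0$ and $o_i^1$. The thick edges extend $W_{i-1}$ to $W_i$ when $\sigma_i=0$.}
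\label{fig:clash}
\end{figure}

\begin{LEM}\label{lem:sat}
$F$ is satisfiable if and only if $P_F\notin\DBEC$.
\end{LEM}
\begin{proof}
A directed cycle of $D$ is bad and even exactly when it uses both negative edges. So $P_F\notin\DBEC$ if and only if $D$ has a directed path $Z$ from $q_t$ to $c_m$ that uses the edge $(q_0,p_0)$.

Suppose that $F$ is satisfiable, and select a true occurrence in each clause. For each $i$ choose $\sigma_i$ so that $o_i^{\sigma_i}$ is false. Then $W_t$ meets the selected routes only in $c_0$, so $W_t$ followed by these routes is a path $Z$ as required.

Conversely, let $Z$ be such a path. We show by induction that $Z$ contains $W_i$ for suitable bits $\sigma_1,\dots,\sigma_i$. This holds for $i=0$. Suppose that $Z$ contains $W_{i-1}$, where $1\leq i\leq t$. The construction gives the following complete lists of neighbors.
\[
\renewcommand{\arraystretch}{1.3}
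\begin{array}{c|c}
\text{vertex}&\text{in-neighbors}\\\hline
q_{i-1}& a_i^0,\ a_i^1\\
a_i^{1-\sigma}& v_i^\sigma,\ p_{i-1}\\
v_i^\sigma& q_i,\ u_i^\sigma
\end{array}
\qquad\qquad
\begin{array}{c|c}
\text{vertex}&\text{out-neighbors}\\\hline
p_{i-1}& a_i^0,\ a_i^1\\
a_i^\sigma& u_i^\sigma,\ q_{i-1}\\
u_i^\sigma& p_i,\ v_i^\sigma
\end{array}
\]
Follow $Z$ outwards from both ends of $W_{i-1}$, one step backwards and one step forwards for each row. These steps exist, because $Z$ starts at $q_t$ and ends at $c_m$. Since $Z$ repeats no vertex, the first row gives a bit $\sigma=\sigma_i$ such that $a_i^{1-\sigma}$ precedes $W_{i-1}$ and $a_i^\sigma$ follows it. In each of the other rows, the neighbors listed second have already been visited, so the neighbors listed first are forced. Hence $Z$ contains $W_i$.

It follows that $Z$ consists of $W_t$ and a path $T$ from $c_0$ to $c_m$. The path $W_t$ contains all vertices $p_i$, $q_i$, $a_i^0$, $a_i^1$. Every edge outside the routes either enters $c_0$ or is incident with one of these vertices other than $c_0$. So $T$ uses only edges of routes, and therefore consists of one route for each clause. For every $i$ it avoids $u_i^{\sigma_i}$, and hence the route of $o_i^{\sigma_i}$. Thus $T$ selects no clash, and $F$ is satisfiable.
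\end{proof}

\begin{THE}\label{the:hard}
For each fixed $k\geq0$, both $k$-\textsc{Strong} and $k$-\textsc{Deletion} \DBEC-\textsc{Backdoor Detection} are co-NP-hard.
\end{THE}
\begin{proof}
Let $P$ consist of $P_F$ and the $k$ rules $y_j\vee z_j\leftarrow{}$, $1\leq j\leq k$, on new atoms. If a set $X$ misses both $y_j$ and $z_j$, then the $j$th new rule survives in $P-X$ and in every reduct, and these programs are not normal. So a backdoor of either kind with at most $k$ atoms consists of exactly one atom from each pair $\{y_j,z_j\}$.

For any such set $X$, the program $P-X$ and all reducts $P_\tau$ consist of $P_F$ and some rules with one head atom and an empty body. These rules add no edge to the dependency graph. Hence $P$ has a backdoor of either kind with at most $k$ atoms if and only if $P_F\in\DBEC$. By Lemma~\ref{lem:sat}, this holds if and only if $F$ is unsatisfiable.
\end{proof}

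If empty heads count as normal, the same proof works with the rules $y_j\leftarrow\neg z_j$ and $z_j\leftarrow\neg y_j$ in place of $y_j\vee z_j\leftarrow{}$. They form a bad even cycle that every backdoor must meet, and the input program is then normal as well.

\subsection{Backdoor Detection for Undirected Target Classes}
We recall the standard facts about blocks~\cite{Diestel}. Call two edges of an undirected graph equivalent if they are equal or lie on a common cycle. This is an equivalence relation. Its classes form connected subgraphs, the \emph{blocks}, which depth-first search finds in linear time~\cite{HT}. Every cycle lies in one block. A block is either a \emph{bridge}, that is, a single edge on no cycle, or each of its edges lies on a cycle. We allow loops and parallel edges, so it does not matter whether $U_P$ retains them.

In the next lemma, $B-S$ is the graph $B$ with the edges of $S$ removed and all vertices kept.

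\begin{LEM}\label{lem:block}
Let $B$ be a block that is not a bridge, and let $N\subseteq S\subseteq E(B)$ with $S\neq\emptyset$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every cycle of $B$ that meets $S$ has an odd number of edges in $N$.
\item[(b)] $|N|$ is odd and $B-S$ has exactly $|S|$ components.
\end{enumerate}
\end{LEM}
\begin{proof}
Say that $S$ is \emph{in series} if every cycle that meets $S$ contains all of $S$.

Suppose that $S$ is in series. Then the cycles that meet $S$, of which there is at least one, all have exactly $|N|$ edges in $N$. Remove the edges of $S$ one at a time. The first removal leaves $B$ connected and destroys all cycles that meet $S$. So each later removal adds one component, and $B-S$ has $|S|$ components. Hence both (a) and (b) just say that $|N|$ is odd.

Otherwise some cycle $C$ contains an edge $e\in S$ and misses an edge $f\in S$. We show that both statements fail. Removing first $f$ and then $e$ leaves $B$ connected. So $B-S$ has at most $|S|-1$ components, and (b) fails. Next take a cycle through $e$ and $f$ and remove $e$ from it. This gives a path with both ends on $C$. Cut it at its vertices on $C$, and let $Q$ be the piece that contains $f$. Then $Q$ shares only its two ends with $C$, and these ends split $C$ into paths $C'$ and $C''$. The three cycles $C$, $Q\cup C'$, and $Q\cup C''$ all meet $S$, and together they use each edge of $C\cup Q$ exactly twice. So they cannot all have an odd number of edges in $N$, and (a) fails.
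\end{proof}

\begin{THE}\label{the:easy}
Fix $k\geq0$ and $\CCC\in\{\EC,\BEC\}$. For programs $P$ of length $\|P\|$ with $n\geq1$ atoms, both $k$-\textsc{Strong} and $k$-\textsc{Deletion $\CCC$-Backdoor Detection} can be solved in time $O(n^k\|P\|)$.
\end{THE}
\begin{proof}
We first decide $P\in\CCC$ in linear time. Reject $P$ if it is not normal. Otherwise $U_P$ has linear size and can be built in linear time. Mark one edge at each negative vertex. Such a vertex has degree at most two, so a cycle visits it if and only if the cycle uses its marked edge.

For each block $B$, let $N$ be its set of marked edges. Put $S=N$ if $\CCC=\BEC$, and $S=E(B)$ if $\CCC=\EC$. In both cases the forbidden cycles in $B$ are those that meet $S$ and have an even number of edges in $N$. There is none if $B$ is a bridge or $S=\emptyset$. By Lemma~\ref{lem:block}, we have $P\in\CCC$ if and only if all other blocks satisfy~(b). The blocks partition the edges, so checking this takes linear time in total.

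Atoms that do not occur in $P$ affect neither $P-X$ nor the reducts. It therefore suffices to try the $O(n^k)$ sets $X$ of at most $k$ atoms of $P$. For each of them we apply the test to $P-X$, or to the at most $2^k$ reducts $P_\tau$.
\end{proof}

\begin{example}
For $P=\{a\leftarrow\neg b;\ b\leftarrow\neg c;\ c\leftarrow\neg a\}$ the graph $U_P$ is a hexagon. Removing its three marked edges leaves three components, so $P\in\BEC$. If we add the rule $b\leftarrow a$, only two components remain. Accordingly there is now a bad even cycle, which uses the new edge and two negative vertices.
\end{example}

\section{Relationship to Earlier Proofs}\label{sec:rel}
Written out in full, the hardness proof in~\cite{Fichte} passes from satisfiability to two disjoint paths~\cite{FHW}, then to a path through a prescribed vertex~\cite{LP}, and then to programs. The first step combines a stack of switches with variable gadgets and clause gadgets. Lemma~\ref{lem:sat} needs no intermediate problem and no variable gadget, and one induction covers both the behavior of a switch and the stacking.

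We do not claim a new hardness mechanism. Figure~\ref{fig:clash} is in essence the switch of~\cite{FHW}, without the vertices that play no role in the argument. Encoding a formula by one choice per clause and a list of forbidden pairs is due to~\cite{GMO}, and making the pairs disjoint by subdivision is standard (see~\cite{Kovac}). The closest construction we know is that of Klimm and Matuschke~\cite{KM}, who attach a simplified switch to each forbidden pair in a hardness proof about identifying paths. Compared with a proof assembled from these sources, ours gains only brevity and directness.

In the undirected case, the argument with three cycles is classical, as is the case $S=E(B)$ of Lemma~\ref{lem:block}. The closest result we know is Theorem~3.1 in Zaslavsky's survey~\cite{Zaslavsky}, part of which is due to Harary~\cite{Harary}. It determines whether a given edge lies on an even cycle from whether its block has an odd cycle, with and without that edge. Lemma~\ref{lem:block} exploits the fact that here the edges that determine parity all belong to $S$. This removes the need to test for odd cycles or to treat edges one by one: two counts decide a whole block.

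\section{Conclusion}
We have proved the two main results of~\cite{Fichte} from one elementary lemma each. In the directed case, two negative edges suffice to make a cycle obstruct one member of every clash and then pass through every clause. In the undirected case, a block that contains a bad cycle avoids bad even cycles exactly when its marked edges are in series and odd in number. We have not treated the further result of~\cite{Fichte} on programs without any directed even cycle, whose proof relies on Pfaffian orientations.

\end{document}
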